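# EXPONENTIAL AND DOUBLY EXPONENTIAL LOWER BOUNDS FOR THE LINEAR METHODS OF IDEAL CHEMICAL EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigelow left open whether his quadratic methods for chemical equilibrium save enough iterations to repay their extra cost over the linear (RAND, or Newton) methods. We show that they can save exponentially many. We give one-phase systems, with matrix entries 0, 1, 2, and starting points from which every choice of step sizes in (0, 1] needs exponentially many linear iterations in the number of species. The quadratic methods, with suitable lower bounds, need a bounded number. With exact line search over (0, 1] in exact arithmetic, the linear count can be doubly exponential. For the reduced linear method on bounded one-phase problems, we prove upper bounds of the same two orders in the input length. With two phases and no slacks, exact line search can make that method need a tower of exponentials, and the augmented linear method can fail for all positive step sizes.

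**CONTENTS**

I. Introduction
II. The Test Systems
III. Arbitrary Step Sizes
IV. Exact Line Search
V. Upper Bounds

## I. INTRODUCTION

Let $n$ species be divided into compartments, or phases. For a vector $x$, write $\bar x_{\langle j\rangle}$ for the sum of its components over the compartment of species $j$, and put $\hat x_j=x_j/\bar x_{\langle j\rangle}$. An equilibrium of an ideal system is a solution of

$$\text{Min } F(x)=\sum_j x_j(c_j+\log\hat x_j)\qquad\text{s.t. } Ax=b,\quad x\ge0, \tag{I.1}$$

where $A$ has full row rank and $0\log 0=0$. We write $\Delta(y)$ for the excess of $F(y)$ over the minimum. A feasible point $y$ is **accurate** if $\Delta(y)\le 1/10$.

Bigelow [1] studies four primal methods for (I.1). At a feasible point $y>0$, each uses one of the models

$$Q_R(\theta)=\nabla F(y)\cdot\theta+\frac12\sum_j\frac{\theta_j^2}{y_j},\qquad Q_A(\theta)=Q_R(\theta)-\frac12\sum_{\langle j\rangle}\frac{\bar\theta_{\langle j\rangle}^2}{\bar y_{\langle j\rangle}}. \tag{I.2}$$

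The Reduced and Augmented Linear Methods, RLM and ALM, minimize $Q_R$ and $Q_A$ subject to $A\theta=0$. They then move to $y+\alpha\theta>0$, with $0<\alpha\le1$. ALM is Newton's method, known for this problem as the RAND method [2, 3]. The quadratic methods RQM and AQM also require $y+\theta\ge\ell$ in the minimization, for a fixed vector $\ell>0$ of lower bounds.

A linear iteration is never more expensive than a quadratic one. Section II.6 of [1] leaves open whether the quadratic methods make up for this by taking fewer iterations. It also says, without an example, that the linear methods may fail to converge.

We construct a one-compartment system $S_1$ and a two-compartment system $S_2$, depending on a large integer $M$. Each has a unique, strictly positive equilibrium. Each can be written either with six species and input length $O(\log M)$, or with $n$ species, matrix entries 0, 1, 2, and $M=2^{n/2-4}$. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(i+1)=e^{\operatorname{tow}(i)}$. From explicit starting points, and in exact arithmetic, the linear methods need at least the following numbers of iterations to reach an accurate point.

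| System and method | Any step sizes in (0, 1] | Exact line search over (0, 1] |
|---|---|---|
| $S_1$, RLM or ALM | $M/(10\log M)$ | $e^{0.9M}$ |
| $S_2$, RLM | $M/200$ | $\operatorname{tow}(\lfloor M/400\rfloor)$ |
| $S_2$, ALM | never accurate | never accurate |

From the same starting points $y^{(0)}$, RQM and AQM with $\alpha=1/3$ and $\ell=y^{(0)}/100$ need a number of iterations bounded independently of $M$. Section V shows that the first row has the correct order, in terms of input length, for RLM on one-compartment problems with a bounded feasible set.

It has long been known that trace species complicate step control, and programs treat them specially [4]. Pope [5] reports failures of established programs. We know of no earlier superpolynomial lower bound for the linear methods. The usual global theory of Newton's method does not settle the matter: the Newton theory of [6] covers generalized self-concordance of orders 2 to 3, while $x\log x$ has order 4, and the rate for exact line search in [7] assumes a bounded Hessian.

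The closest negative results concern other problems. Mascarenhas [8] and Jarre and Toint [9] construct functions on which Newton's method with line search fails. Karimireddy, Stich and Jaggi [10] give an example with an exponentially small optimal Newton step, and use it to argue for trust regions. Esparza, Kiefer and Luttenberger [11] prove an exponential bound for undamped Newton iteration on polynomial fixed-point equations. Wächter and Biegler [12] use positivity to defeat a whole class of step rules, on a nonconvex problem with infeasible iterates. Section III is in their spirit, but our problem is convex and our iterates are feasible.

## II. THE TEST SYSTEMS

Both systems contain a trace substance that is needed at equilibrium but that the linear methods at first try to remove. Throughout Sections II–IV, $M$ is sufficiently large, and $o(1)$ refers to $M\to\infty$.

### 1. The Short and Long Forms

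Take six species, with $c_2=c_3=4$ and all other $c_j=0$. Impose

$$x_1+x_2+x_3+x_4=1,\qquad x_4+Mt=\tfrac9{10}, \tag{II.1.1}$$

where $t$ is defined as follows.

- In $S_1$, $t=x_5$, we also impose $x_5+x_6=1$, and all species share one compartment.
- In $S_2$, $t=x_5+x_6$, and species 5 and 6 form a second compartment.

This is the *short form*. For the *long form*, let $M=2^r$ and add species $p_i,p_i'$ $(0\le i\le r)$ of zero cost to the first compartment. Replace the second equation of (II.1.1) by

$$p_i+p_i'=2r,\qquad p_0'+t=r,\qquad p_{i+1}'+2p_i=3r\ \ (i<r),\qquad x_4+p_r=r+\tfrac9{10}. \tag{II.1.2}$$

These equations say exactly that $p_i=r+2^it$, $p_i'=r-2^it$ and $x_4+Mt=9/10$. There are now $n=2r+8$ species, the entries of $A$ are 0, 1, 2, and the entries of $b$ are at most $3r$. Everything in Sections II–IV holds for both forms.

In every case the first compartment has a constant total. Thus RLM and ALM coincide on $S_1$. For the same reason, the slacks recommended in [1], which add a positive constant to each compartment total, have no effect on $S_1$.

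### 2. The Free Energy

Put

$$\tau=Mt,\qquad s=x_1+x_2+x_3=\tfrac1{10}+\tau,\qquad q_j=x_j/s\quad(j=1,2,3).$$

In $S_2$ put also $\rho=x_5/t$. Define

$$h(z)=z\log z+(1-z)\log(1-z),\qquad \chi(q)=\sum_{j=1}^3q_j(c_j+\log q_j).$$

On the feasible set, up to an additive constant,

$$F=h(s)+s\chi(q)+\Psi(\tau)+\begin{cases}h(t)&\text{in }S_1,\\ t\,h(\rho)&\text{in }S_2.\end{cases} \tag{II.2.1}$$

In the short form $\Psi=0$. In the long form $\Psi$ is the contribution of the added species, normalized by $\Psi(0)=0$. Then $\Psi'(0)=0$ and

$$\Psi''(\tau)=\sum_{i=0}^r4^{-i}\,\frac{2r}{r^2-4^{-i}\tau^2}\le\frac4r .$$

So in both forms $\Psi,\Psi',\Psi''$ are nonnegative and uniformly $o(1)$.

**Lemma II.2.1:** Each system has a unique equilibrium $x^*$. It is strictly positive, and

$$(x_1^*,\dots,x_4^*)\to(0.491\ldots,\ 0.0089\ldots,\ 0.0089\ldots,\ 0.491\ldots),\qquad \tau^*\to0.408\ldots$$

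No feasible point with $\tau\le1/10$ is accurate.

**Proof:** Let $Z=1+2e^{-4}$. The unique minimizer of $\chi$ is $(1,e^{-4},e^{-4})/Z$, with value $-\log Z$. In $S_2$ the best $\rho$ is $1/2$. After these substitutions, (II.2.1) is strictly convex in $s$. Since $t\le1/M$, it converges uniformly to $h(s)-s\log Z$.

This function has its minimum at $s=Z/(1+Z)=0.508\ldots$, with value $-\log(1+Z)<-0.71$. For $s\le1/5$ it exceeds $-0.51$. QED.

We use two starting points, with $\rho=1/3$ in $S_2$:

$$\begin{aligned}\text{the near start:}&\quad \tau=10^{-4},&q&=(\tfrac1{20},\tfrac{19}{40},\tfrac{19}{40});\\ \text{the far start:}&\quad \tau=\tfrac25,&q&=(10^{-6},\tfrac25,\tfrac35-10^{-6}).\end{aligned}$$

At either one, every species is within an absolute constant factor of its equilibrium amount.

### 3. The Linear Step

Let $A\theta=0$. Put $\sigma=\theta_1+\theta_2+\theta_3$, which is the rate of change of both $s$ and $\tau$. For $j\le3$ write $\theta_j=q_j\sigma+d_j$, so that $\sum d_j=0$. Then

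$$\sum_{j\le3}\frac{\theta_j^2}{y_j}=\frac{\sigma^2}s+\sum_{j\le3}\frac{d_j^2}{sq_j}.$$

Species 5 and 6 of $S_2$ split in the same way. The models (I.2) therefore separate, and their unique minimizers satisfy

$$\sigma=-G/W,\qquad d_j=sq_ja_j,\qquad a_j=\chi(q)-c_j-\log q_j, \tag{II.3.1}$$

where

$$G=g+\Psi'(\tau)+\frac\mu M,\qquad g=h'(s)+\chi(q),\qquad W=\frac1{s(1-s)}+\Psi''(\tau)+w,$$

$$(\mu,w)=\begin{cases}\big(h'(t),\ 1/(M^2t(1-t))\big)&\text{on }S_1,\\ \big(h(\rho),\ 1/(M^2t)\big)&\text{for RLM on }S_2,\\ \big(h(\rho),\ 0\big)&\text{for ALM on }S_2.\end{cases}$$

Write $u_j=\theta_j/y_j$. On $S_2$ the same minimization gives

$$u_j=\sigma/\tau+h(\rho)-\log\hat y_j\qquad(j=5,6). \tag{II.3.2}$$

A superscript $+$ will mark values at $y+\alpha\theta$. Thus

$$\tau^+=\tau+\alpha\sigma,\qquad q_j^+=q_j\Big(1+\alpha a_j\frac s{s^+}\Big). \tag{II.3.3}$$

The trace substance, once depleted, returns slowly. The next lemma shows this by bounding the change of a logarithm in one step, a device also used for matrix scaling in [13]. We allow steps up to a cap $\Lambda\ge1$; the algorithm of [1] has $\Lambda=1$.

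**Lemma II.3.1:** Apply RLM to either system with steps in $(0,\Lambda]$. Suppose an iterate has $t\le e^{-D}$, where $D>\log(10M)$. Then neither it nor any of the next

$$\left\lfloor\frac{D-\log(10M)}{\log(1+\Lambda(3M+D))}\right\rfloor$$

iterates is accurate.

**Proof:** Everywhere $g\ge-\log9-\log Z>-2.3$, so $-MG\le3M+\log(1/t)$. Also $W\ge1/(M^2t)$. Hence

$$t^+=t-\frac{\alpha G}{MW}\le t\,\big(1+\Lambda(3M+\log(1/t))\big).$$

The right side increases with $t$ on $(0,1)$. By induction, after $i$ further steps $t\le e^{-D}(1+\Lambda(3M+D))^i$, as long as this bound is below 1. In the stated range it is at most $1/(10M)$, and Lemma II.2.1 applies. QED.

## III. ARBITRARY STEP SIZES

In this section the steps of a linear method need only be positive and keep the iterates strictly positive. They need not decrease $F$, and they may be chosen with full knowledge of the problem and its solution.

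### 1. The Linear Methods

On $S_1$ a step rule has two options. If it keeps the trace species from becoming exponentially small, positivity forces short steps. If it does not, Lemma II.3.1 applies.

Call a point **trapped** if $\tau\le10^{-4}$, $q_2=q_3$ and $1/20\le q_1\le1/10$. At such a point $\chi=h(q_1)+(1-q_1)(4-\log2)$, and so

$$2.65\le\chi\le4,\qquad g\ge0.45,\qquad 4.9\le a_1\le7. \tag{III.1.1}$$

If also $\mu\ge-M/5$, which always holds on $S_2$, then

$$\tfrac14\le G\le2,\qquad W\le12+\frac2{M\tau}. \tag{III.1.2}$$

**Lemma III.1.1:** Run a linear method from the near start, and suppose $\mu\ge-M/5$ at $y^{(0)},\dots,y^{(k-1)}$. If $k\le M/200$, then $y^{(0)},\dots,y^{(k)}$ are trapped. For ALM on $S_2$ this holds for every $k$.

**Proof:** The near start is trapped. Suppose the iterates before $y^{(k)}$ are trapped, and let $i<k$. By (III.1.2), $\sigma<0$ at $y^{(i)}$, so $0<\tau_{i+1}<\tau_i$. It follows that

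$$\alpha_i=(\tau_i-\tau_{i+1})\frac WG\le48(\tau_i-\tau_{i+1})+\frac8M. \tag{III.1.3}$$

Summing gives $\sum_{i<k}\alpha_i\le0.0048+8k/M<1/20$.

By (II.3.3) and (III.1.1), step $i$ preserves $q_2=q_3$ and increases $q_1$ by a positive amount of at most $1.001\cdot0.7\,\alpha_i<\alpha_i$. Hence $y^{(k)}$ is trapped.

For ALM on $S_2$ we have $W\le12$. The term $8/M$ is then absent from (III.1.3), and no restriction on $k$ is needed. QED.

**Theorem III.1.2:** Begin at the near start.

(i) On $S_1$, with RLM or ALM and any steps in $(0,\Lambda]$, no iterate with $k\le M/(10\log(\Lambda M))$ is accurate.

(ii) On $S_2$, with RLM and any positive steps, no iterate with $k\le M/200$ is accurate.

(iii) On $S_2$, with ALM and any positive steps, no iterate is ever accurate.

**Proof:** Trapped points are not accurate, so (ii) and (iii) follow from the lemma.

For (i), suppose first that $\mu\ge-M/5$ at every iterate with $k\le M/200$. Then all these iterates are trapped, which suffices for large $M$.

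Otherwise consider the first iterate with $\mu<-M/5$. It and its predecessors are trapped, and it has $t<e^{\mu}<e^{-M/5}$. Lemma II.3.1 with $D=M/5$ supplies $(1-o(1))M/(5\log(\Lambda M))$ further iterates that are not accurate, uniformly in $\Lambda\ge1$. QED.

### 2. The Quadratic Methods

**Theorem III.2.1:** Let $0<\eta\le1/100$. Apply RQM or AQM to either system from either start, with $\ell=\eta y^{(0)}$ and $\alpha=1/3$. Then $\Delta(y^{(k)})\le C/(\eta k)$ for $k\ge1$, where $C$ is an absolute constant.

**Proof:** Lemma II.2.1 shows that $x^*\ge\ell$. We claim that, for an absolute constant $C_0$, every feasible $y\ge\ell$ satisfies

$$\Delta(y)\le C_0,\qquad\sum_j\frac{(x_j^*-y_j)^2}{y_j}\le\frac{C_0}\eta. \tag{III.2.1}$$

The first bound follows from (II.2.1). In the second, the terms with $j\le4$ have numerator at most 1 and denominator at least $10^{-7}\eta$. The species that make up $t$ have numerator at most $M^{-2}$ and denominator at least $10^{-5}\eta/M$. All other species have $y_j\ge1/2$, and their numerators sum to at most $M^{-2}+2\sum_i4^{-i}$. This proves the claim.

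Put $\bar u_j=\bar\theta_{\langle j\rangle}/\bar y_{\langle j\rangle}$. The inequality $\log z\le z-1$ gives

$$F(y^+)-F(y)-\alpha\nabla F(y)\cdot\theta=\sum_jy_j^+\log\frac{\hat y_j^+}{\hat y_j}\le\alpha^2\sum_j\frac{y_j(u_j-\bar u_j)^2}{1+\alpha\bar u_j}.$$

Since $\bar u_j\ge-1$ and $\alpha=1/3$, we obtain

$$F(y^+)-F(y)\le\tfrac13Q_A(\theta)\le\tfrac13Q_R(\theta).$$

The vector $\lambda(x^*-y)$ with $\lambda=\eta\Delta/C_0$ is feasible in either quadratic program. By convexity of $F$ and (III.2.1), its model value is at most $-\lambda\Delta+\lambda^2C_0/(2\eta)=-\eta\Delta^2/(2C_0)$. Hence

$$\Delta^+\le\Delta-\frac{\eta\Delta^2}{6C_0},$$

and $1/\Delta$ grows by at least $\eta/(6C_0)$ in each iteration. QED.

These quadratic programs have at most three free variables, so enumerating active sets solves them in polynomially many arithmetic operations. The separation therefore holds for operation counts as well as for iterations.

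## IV. EXACT LINE SEARCH

Exact line search minimizes $\phi(\alpha)=F(y+\alpha\theta)$ subject to $0\le\alpha\le\Lambda$ and $y+\alpha\theta\ge0$. If the result has a zero component, the run ends there. In this section $1\le\Lambda\le e^M$.

Differentiating (II.2.1) with the help of (II.3.3) gives

$$\phi'(\alpha)=B(\alpha)+\sigma\Psi'(\tau^+)+\begin{cases}\sigma\mu^+/M&\text{on }S_1,\\ \theta_5\log\hat y_5^++\theta_6\log\hat y_6^+&\text{on }S_2,\end{cases} \tag{IV.1}$$

where

$$B(\alpha)=\sum_{j\le4}\theta_j(c_j+\log y_j^+)=\sigma g^++\frac{s^2}{s^+}\sum_{j\le3}q_ja_j(c_j+\log q_j^+). \tag{IV.2}$$

The first expression shows that $B$ is nondecreasing.

### 1. One Compartment

**Theorem IV.1.1:** Apply RLM or ALM with exact line search to $S_1$ from the far start. No iterate with $k\le e^{0.9M}$ is accurate.

**Proof:** We show that the first step makes $t$ exponentially small, and the second makes it doubly exponentially small.

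*First step.* At the start $s=1/2$, and $\mu/M$ and $w$ tend to zero. To the digits shown,

$$\chi=3.3270,\qquad (a_1,a_2,a_3)=(17.1425,\ 0.2433,\ -0.1622),\qquad \sigma\to-\chi/4=-0.8317.$$

So $t$ vanishes at a step $\alpha'\to0.4809$. At $\alpha'$ we have $s^+=1/10$, and (II.3.3) and (IV.2) give

$$q^+\to(4.22\cdot10^{-5},\ 0.6340,\ 0.3660),\qquad g^+\to1.145,\qquad B(\alpha')/\sigma\to0.985. \tag{IV.1.1}$$

Only species 5 vanishes there. Hence $\phi'\to+\infty$ as $\alpha\uparrow\alpha'$. Since $\phi'(0)<0$, the exact step is a zero of $\phi'$ in $(0,\alpha')$. At that zero, because $\sigma<0$ and $B$ is nondecreasing,

$$-\mu^+/M=B(\alpha)/\sigma+\Psi'(\tau^+)\ge B(\alpha')/\sigma>0.98. \tag{IV.1.2}$$

Thus $t_1\le e^{-0.98M}$. In particular $\tau_1\to0$, so $\alpha-\alpha'\to0$. The values of $q$, $g$ and $-\mu/M$ at $y^{(1)}$ therefore have the three limits in (IV.1.1).

*Second step.* At $y^{(1)}$ we now have $0.15<G<0.17$ and $W=(1+o(1))/(M^2t_1)$. Hence

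$$0.1\,M^2t_1\le-\sigma\le0.2\,M^2t_1 .$$

So $t$ is decreased again, and it vanishes at the step $Mt_1/|\sigma|\le10/M$. Over this whole interval $s$ and $q$ change by $o(1)$. By (IV.2) and $\sum q_ja_j=0$, uniformly on the interval,

$$B(\alpha)\to-\kappa,\qquad\kappa=\tfrac1{10}\lim\sum_{j\le3}q_ja_j^2 .$$

Here $\kappa>0$, because the limiting $q$ in (IV.1.1) is positive and does not minimize $\chi$. The exact step is again a zero of $\phi'$, so

$$\log\frac1{t_2}\ge-\mu^+=(\kappa+o(1))\frac M{|\sigma|}\ge e^{0.95M}.$$

The start is not accurate, since (II.2.1) exceeds $0.9$ there. Neither is $y^{(1)}$. Lemma II.3.1, applied at $y^{(2)}$ with $D=e^{0.95M}$, completes the proof. QED.

### 2. Two Compartments

On $S_1$ the term $\mu=h'(t)$ eventually stops the decrease of $t$. On $S_2$ the term $\mu=h(\rho)$ is bounded, and the line search depletes species 5 and 6 in turn.

**Theorem IV.2.1:** Apply RLM with exact line search to $S_2$ from the near start. No iterate with $k\le\operatorname{tow}(\lfloor M/400\rfloor)$ is accurate.

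**Proof:** Let $k+1\le M/200$. Suppose that the iterates through $y=y^{(k)}$ are positive, hence trapped, and that $m=\min(\hat y_5,\hat y_6)<1/2$. This holds for $k=0$. Let $i$ be the larger and $j$ the smaller of species 5 and 6.

Put $\omega=-\sigma/\tau=G/(W\tau)$. From (III.1.2) and $W\ge1/(M\tau)$ we get $100<\omega\le2M$. By (II.3.2),

$$-\omega-1\le u_i<-\omega<u_j\le-\omega+\log(1/m). \tag{IV.2.1}$$

Species $i$ vanishes at the step $1/|u_i|<1/\omega<1/100$. Species $j$ is still positive there. So are all the others, by (II.3.3) and $|a_1|,|a_2|,|a_3|\le7$. The exact step is therefore a zero of $\phi'$, and $y^+>0$. By Lemma III.1.1, $y^+$ is trapped.

We estimate the terms of (IV.1). Since $\sigma<0$, $g^+>0$, $q_2^+=q_3^+>q_1^+$ and $q_2a_2+q_3a_3=-q_1a_1$,

$$B(\alpha)+\sigma\Psi'(\tau^+)\le\frac{s^2}{s^+}\,q_1a_1\Big(\log\frac{q_1^+}{q_2^+}-4\Big)\le-0.09 .$$

The fraction of species $j$ increases along the step, so

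$$|\theta_j\log\hat y_j^+|\le tm\big(2M+\log(1/m)\big)\log(1/m)\le\tau\le10^{-4}.$$

As $\phi'(\alpha)=0$, it follows that $\theta_i\log\hat y_i^+\ge0.08$. But $|\theta_i|\le t(2M+1)\le4\tau$. Hence

$$m^+=\hat y_i^+\le\exp\Big(-\frac1{50\tau}\Big)<\frac12, \tag{IV.2.2}$$

and our suppositions hold at the next iterate. Species $j$ is now the larger, so (IV.2.1) also gives

$$t^+\le2y_j^+\le2tm\big(1+\log(1/m)\big)\le4t\sqrt m. \tag{IV.2.3}$$

Put $z_k=1/(100\tau_k)\ge100$. Apply (IV.2.2) at step $k$ and (IV.2.3) at step $k+1$. For $k+2\le M/200$ this yields

$$z_{k+2}\ge\tfrac14z_{k+1}e^{z_k}\ge e^{z_k}.$$

Let $N=\lfloor M/400\rfloor$. Since $z_0>\operatorname{tow}(2)$, we have $1/t_{2N}\ge z_{2N}\ge\operatorname{tow}(N+2)$. Apply Lemma II.3.1 with $D=\operatorname{tow}(N+1)$. For large $M$ it supplies more than $\log D=\operatorname{tow}(N)$ further iterates that are not accurate. QED.

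## V. UPPER BOUNDS

We now show that the bounds for $S_1$ have the correct order. Consider a problem (I.1) with rational data, a bounded feasible set and a rational feasible start $y^{(0)}>0$. Assume that there is only one compartment, or that every compartment has a positive rational slack. Let $L$ be the binary length of all these data.

Write $v_{\langle j\rangle}$ for $\bar y_{\langle j\rangle}$ plus its slack, if any. Up to a constant, the free energy is

$$F(y)=\sum_jy_j(c_j+\log y_j)-\sum_{\langle j\rangle}v_{\langle j\rangle}\log v_{\langle j\rangle}.$$

Cramer's rule and the standard bounds on the size of determinants give a number $\Gamma=2^{O(L)}$, with $\Gamma\ge n+2$, such that:

- $|c_j|\le\Gamma$ and $y_j^{(0)}\ge1/\Gamma$;
- $y_j\le\Gamma$ and $1/\Gamma\le v_{\langle j\rangle}\le\Gamma$ on the feasible set;
- for every basis $I$, the entries of $A_I^{-1}A$ have modulus at most $\Gamma$, and the nonzero entries of $A_I^{-1}b$ have modulus at least $1/\Gamma$.

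For one compartment, the lower bound on $v$ uses $b\ne0$. This holds because the feasible set is bounded and contains a positive point.

### 1. The Multipliers

We use the following property of weighted least squares, which goes back to Dikin; see [14]. If $Y$ is a positive diagonal matrix, then $(AYA^T)^{-1}AYz$ is a convex combination of the vectors $A_I^{-T}z_I$, where $I$ ranges over the bases of $A$. The gradient of $F$ is unbounded, so we first replace it by a bounded vector with the same multipliers.

**Lemma V.1.1:** Let $K=8\Gamma^5$. At every feasible $y>0$, the RLM direction satisfies $|u_j+\log y_j|\le K$ for all $j$.

**Proof:** Write $\nabla F=\log y+\tilde c$, so that $|\tilde c_j|\le2\Gamma$. With $Y=\operatorname{diag}(y)$,

$$u=A^T\pi-\nabla F,\qquad\pi=(AYA^T)^{-1}AY\,\nabla F .$$

Choose a basis $I$ maximizing $\prod_{i\in I}y_i$, and put $T=A_I^{-1}A$ and $\beta=A_I^{-1}b=Ty$. By basis exchange, $T_{ij}\ne0$ implies $y_j\le y_i$. Hence $|\beta_i|\le\Gamma^2y_i$, and $y_i\ge\Gamma^{-3}$ whenever $\beta_i\ne0$.

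Let $z$ vanish off $I$, and for $i\in I$ put

$$z_i=\frac{(TY\nabla F)_i}{y_i}=\sum_jT_{ij}\frac{y_j}{y_i}\Big(\tilde c_j+\log\frac{y_j}{y_i}\Big)+\frac{\beta_i}{y_i}\log y_i .$$

Since $|\xi\log\xi|\le1$ on $(0,1]$, we have $|z_i|\le6\Gamma^3$. Also $TYz=TY\nabla F$, so $z$ may replace $\nabla F$ in the formula for $\pi$. The quoted property gives $|A_j^T\pi|\le6\Gamma^5$. Finally, $u_j+\log y_j=A_j^T\pi-\tilde c_j$. QED.

### 2. The Number of Iterations

**Theorem V.2.1:** Under the assumptions of this section, let $0<\epsilon\le1$. RLM reaches a point with $\Delta\le\epsilon$

(i) within $2^{O(L)}\epsilon^{-2}$ iterations, using the constant step $\epsilon/(18K^3)$;

(ii) within $2^{2^{O(L)}}\epsilon^{-2}$ iterations, using exact line search with $\Lambda=1$.

**Proof:** Feasible points have $\sum y_j\le K$. The lemma gives

$$u_j\ge-2K,\qquad u_j<0\ \Rightarrow\ y_j\ge e^{-K},\qquad y_j\le e^{-2K}\ \Rightarrow\ u_j\ge K. \tag{V.2.1}$$

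For a solution $x^*$, convexity gives

$$\Delta(y)\le\nabla F(y)\cdot(y-x^*)=u\cdot(x^*-y)\le2K\|u\|_\infty. \tag{V.2.2}$$

In particular $\Delta(y^{(0)})\le4K^2$. Put $V=\sum y_ju_j^2$, which is positive unless $y$ is optimal. Then

$$\phi'(\alpha)=-V+\sum_j\theta_j\log(1+\alpha u_j)-\sum_{\langle j\rangle}\bar\theta_{\langle j\rangle}\log\frac{v_{\langle j\rangle}^+}{v_{\langle j\rangle}}. \tag{V.2.3}$$

Every term in each of the two sums is nonnegative. For $\alpha\le1/(4K)$ we have $\alpha u_j\ge-1/2$, so $y^+>0$ and $\phi'(\alpha)\le-V+2\alpha V\le-V/2$.

(i) By (V.2.1), all iterates satisfy $y_j\ge e^{-K}/2$. Hence $|u_j|\le3K$. Let

$$E(y)=\sum_j\big(x_j^*\log(x_j^*/y_j)-x_j^*+y_j\big)\ge0 .$$

Using $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, together with (V.2.2), we get

$$E(y^+)-E(y)\le-\alpha\Delta(y)+9\alpha^2K^3 .$$

This is at most $-\alpha\epsilon/2$ while $\Delta>\epsilon$. Since $E(y^{(0)})\le3K^2$, there are at most $108K^5\epsilon^{-2}$ such steps.

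(ii) By (V.2.3), the exact step keeps $y$ positive. It is at least $1/(4K)$, and it lowers $F$ by at least $V/(8K)$.

We first bound how small a component can become. The lemma gives $\sum|\theta_j|\le3K^2$ and $V\le6K^3$, so the last sum in (V.2.3) is at most $6K^3$. At the exact step $\phi'\le0$, and therefore

$$\theta_j\log(1+\alpha u_j)\le12K^3\qquad\text{for each }j.$$

If $1+\alpha u_j<1/2$, then $u_j<-1/2$ and $y_j\ge e^{-K}$, so $|\theta_j|\ge e^{-K}/2$. Any other decreasing component stays above $e^{-K}/2$. Consequently all iterates satisfy

$$y_j\ge e^{-D},\qquad D=K+24K^3e^K .$$

Call a step *quiet* if $V\le\nu=\epsilon^2e^{-2K}/(4K^2)$. At most $32K^3/\nu$ steps are not quiet. In a quiet step, a component with $y_j\ge e^{-2K}$ has $|u_j|\le\epsilon/(2K)$, and by (V.2.1) it remains at least $e^{-2K}$. Every smaller component grows by a factor of at least $5/4$.

After $\lceil5D\rceil$ consecutive quiet steps, all components are therefore at least $e^{-2K}$. If the next step is also quiet, (V.2.2) gives $\Delta\le\epsilon$. The total number of steps is at most $(32K^3/\nu+1)(5D+3)=e^{O(K)}\epsilon^{-2}$. QED.

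**Corollary V.2.2:** Consider one-compartment problems with a bounded feasible set whose rational data and positive feasible start have length at most $L$. The worst-case number of RLM iterations needed to reach an accurate point is $2^{\Theta(L)}$ with the best steps in $(0,1]$, and $2^{2^{\Theta(L)}}$ with exact line search over $(0,1]$.

**Proof:** The short form of $S_1$, with either start, has length $O(\log M)$. Combine Theorems III.1.2, IV.1.1 and V.2.1. QED.

### 3. Remarks

These results show what the slacks of [1] can and cannot do for RLM. They rule out the tower of Theorem IV.2.1, when their length is counted in $L$. They do not remove the exponential or doubly exponential counts, since $S_1$ is unaffected by them.

Section IV depends on exact arithmetic, as the amounts it produces would underflow on a machine. Theorem III.1.2 needs no precision in the choice of step. It covers backtracking, fraction-to-the-boundary rules, and steps shortened to respect lower bounds.

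We do not claim that the quadratic methods are fast on all problems, and we have not proved an upper bound matching Theorem IV.2.1.
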